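\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bl}{\bar\lambda}
\DeclareMathOperator{\mmse}{mmse}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Bilevel Learning Across Noise Levels Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bilevel learning fits a regularizer by minimizing the error of the reconstructions it produces. The upper-level problem is nonconvex, and the guarantees for stochastic hypergradient methods concern only stationary points. We show that, for denoising, this difficulty depends on how the training data are sampled. Suppose that the noise level is uniform on an interval $(0,s)$, the regularization weight is proportional to it, and the error is measured relative to it. Then the upper-level objective is a convex function of the regularizer. This holds for all data, and for nonsmooth and nonconvex regularizers. We determine all sampling rules with this property and prove that every other rule gives an NP-hard problem. For the convex rules and affinely parametrized regularizers, inexact stochastic gradient descent comes within $\delta$ of the global minimum after $\mathcal O(\delta^{-2})$ lower-level solves and no linear solves. For Field of Experts weights, its total cost is independent of the image size and of the smoothing parameters. Finally, under Gaussian noise, the optimal value over all regularizers is given by a Wasserstein distance and is at most three times the Bayes risk, for every prior in every dimension.
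\end{abstract}

\section{Introduction}
Bilevel learning selects the regularizer whose variational reconstructions are closest to ground-truth images \cite{KunischPock,FoE}. Regularizers are often trained for denoising and then reused in other inverse problems \cite{comparative}. Let $x^*\in\R^n$ be a clean image and $\xi\in\R^n$ a noise pattern, drawn jointly from a training set or from any distribution with $\E\|\xi\|^2<\infty$. Let a noise level $\sigma$ and a regularization weight $\lambda$ be drawn independently of $(x^*,\xi)$. We study the problem
\begin{subequations}\label{bilevel}
\begin{align}
\min_{\theta\in\Theta}\ f(\theta)&:=\E\Big[\frac{\|\hat x(\theta)-x^*\|^2}{n\lambda^2}\Big],\label{upper}\\
\text{s.t.}\quad \hat x(\theta)&\in\arg\min_{x\in\R^n}\ \tfrac12\|x-(x^*+\sigma\xi)\|^2+\lambda R_\theta(x).\label{lower}
\end{align}
\end{subequations}
We call the law of $(\sigma,\lambda)$ the \emph{sampling rule}. Throughout, $\sigma$ and $\lambda$ are positive and bounded, and $\E[\sigma^2/\lambda^2]<\infty$. The factor $\lambda^{-2}$ is only a normalization, since another loss weight $w(\sigma,\lambda)$ can be absorbed by reweighting the rule with $w\lambda^2$.

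Salehi, Mukherjee, Roberts and Ehrhardt \cite{ISGD} analyzed inexact stochastic gradient descent (ISGD) for bilevel problems with a sampled upper level, and applied it to \eqref{bilevel} with constant $\sigma$ and $\lambda$. Their later work \cite{ISGD2} reaches a gradient norm of $\delta$ in $\mathcal O(\delta^{-4})$ steps. These results require a smooth, strongly convex lower level, and each step solves a variational problem and a linear system on whole images. They also leave open how good the learned regularizer is, because a stationary point can be far from optimal. Global rates such as those in \cite{GhadimiWang} assume that $f$ is convex, whereas problems of this kind are NP-hard in general \cite{Aswani}.

The analysis in \cite{ISGD} leaves the sampling distribution to the user. We ask whether a suitable choice can remove the nonconvexity. Random noise levels are already used to obtain one regularizer for many levels \cite{WCRR}, with other losses and other dependence on $\sigma$. Our main example is the \emph{uniform rule}, in which $\lambda=\sigma$ is uniform on $(0,s)$. Its loss is the normalized error studied in \cite{OymakHassibi}, averaged over the levels. It applies to any paired data $(x^*,y)$ by taking $\xi=(y-x^*)/s$.

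A separate line of work replaces the bilevel loss by the difference between the lower-level objective at the ground truth and its minimum. This gap is known as the perceptron, suboptimality or Fenchel--Young loss \cite{LeCun,Esfahani,Blondel}, and is known to be convex in the regularizer. The closest work to ours is that of Geiping and Moeller \cite{GeipingMoeller}, who use it as an upper bound on the bilevel loss. We show that it \emph{equals} the bilevel loss for suitable sampling rules. The underlying calculation is De Giorgi's formula for the Moreau envelope \cite[Theorem 3.1.4]{AGS}. Related identities appear in equilibrium propagation \cite{EqProp}, in mismatched Bayesian estimation \cite{Verdu} and, for indicator functions, in formulas for the Gaussian width \cite{Pathak,Zadik}.

\paragraph{\textbf{Contributions:}}
We classify all sampling rules. Those that are mixtures of uniform distributions on segments starting at the origin make \eqref{bilevel} convex in the regularizer, and all others make it NP-hard (Theorem~\ref{dichotomy}). In the convex case, a version of ISGD without second derivatives converges to the global minimum (Theorem~\ref{convergence}). We then bound the statistical price of using one regularizer at all noise levels. Under the uniform rule and Gaussian noise, the best regularizer is within a factor $3$ of the Bayes risk, and no factor below $2$ holds in general (Theorem~\ref{bayes}). For the Field of Experts, we obtain globally near-optimal weights at a cost independent of image size and smoothing (Corollary~\ref{tiles}), and we bound the depth of spurious valleys when the filters are learned too (Corollary~\ref{filters}).

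\section{The Algorithm}
We call a sampling rule \emph{radial} if it is the law of
\begin{equation}\label{radial}
(\sigma,\lambda)=U\cdot(\bs,\bl),
\end{equation}
where $U$ is uniform on $(0,1)$ and independent of the random endpoint $(\bs,\bl)$. These are the $1$-unimodal laws of Olshen and Savage \cite{OlshenSavage}. When $\lambda=\sigma$, the rule is radial exactly if $\sigma$ has a nonincreasing density on $(0,\infty)$. The uniform rule has $\bs=\bl=s$. A fixed noise level is not radial, and neither is any rule with $\lambda=\sigma^2$.

For a sample $v=(x^*,\xi,\bs,\bl)$ and a regularizer $R$, define the lower-level objective at the endpoint and its normalized gap by
\begin{align}
h_v(x,R)&:=\tfrac12\|x-(x^*+\bs\xi)\|^2+\bl R(x),\notag\\
f_v(R)&:=\frac{2}{n\bl^2}\Big(h_v(x^*,R)-\min_x h_v(x,R)\Big).\label{gap}
\end{align}
We will see that $f_v$ is the exact average of the upper-level loss over $U$. One solve at the endpoint therefore gives a hypergradient for the whole segment of noise levels. Algorithm~\ref{alg} uses this for regularizers of the form $R_\theta=R_0+\langle\theta,\phi\rangle$ with $\phi:\R^n\to\R^d$. This form covers multi-penalty and spatially varying weights, spline potentials, and the last layer of a network.

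\begin{algorithm}
\caption{ISGD for a radial sampling rule}\label{alg}
\begin{algorithmic}[1]
\State Input: $\theta^0\in\Theta$, step size $\alpha>0$, accuracy $\epsilon\ge0$, number of steps $T$.
\For{$k=0,\dots,T-1$}
\State Draw a fresh sample $v^k=(x^*,\xi,\bs,\bl)$.
\State Find $\tilde x$ with $h_{v^k}(\tilde x,R_{\theta^k})\le\min_x h_{v^k}(x,R_{\theta^k})+n\bl^2\epsilon/2$.\label{solve}
\State Set $z_k=\frac{2}{n\bl}\big(\phi(x^*)-\phi(\tilde x)\big)$.
\State Let $\theta^{k+1}$ be the projection of $\theta^k-\alpha z_k$ onto $\Theta$.
\EndFor
\State Return $\bar\theta=\frac1T\sum_{k=0}^{T-1}\theta^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\paragraph{Notation.}
A regularizer $R:\R^n\to\R\cup\{+\infty\}$ is \emph{admissible} if it is lower semicontinuous, $R(x^*)<\infty$ almost surely, and $R(x)\ge-a(1+\|x\|)$ for some $a\ge0$. Admissible regularizers form a convex cone, and for each of them \eqref{lower} has a solution. We write $f(R)\in[0,\infty]$ for the objective \eqref{upper} with regularizer $R$, and $f_v(\theta)$ for $f_v(R_\theta)$. Exact and approximate solutions are selected measurably. The loss without regularization is $f_0:=\E[\sigma^2\|\xi\|^2/(n\lambda^2)]$.

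\begin{assumption}\label{ass}
The set $\Theta\subset\R^d$ is compact and convex, with diameter at most $D$, and $R_\theta=R_0+\langle\theta,\phi\rangle$. The map $\phi$ is $B\sqrt n$-Lipschitz, and $R_\theta$ is $G\sqrt n$-Lipschitz for every $\theta\in\Theta$. We set $f^*:=\inf_\Theta f$.
\end{assumption}

\begin{theorem}\label{dichotomy}
\textbf{Dichotomy:} Fix a sampling rule.
\begin{enumerate}
\item[(i)] If the rule is radial, then $f(R)=\E[f_v(R)]$ for every data distribution and every admissible $R$. In particular, $f$ is convex on the cone of admissible regularizers.
\item[(ii)] If the rule is not radial, then $f$ can be nonconvex, and there is $\delta_0>0$ such that finding $\theta\in\Theta$ with $f(\theta)\le f^*+\delta_0/n$ is NP-hard. This holds for a single training image, $\Theta=[-1,1]^d$, lower-level Hessians with spectrum in $[\frac12,\frac32]$, and polynomially bounded constants in Assumption~\ref{ass}.
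\end{enumerate}
\end{theorem}

\begin{theorem}\label{convergence}
\textbf{Global convergence:} Let the sampling rule be radial, let Assumption~\ref{ass} hold, and set $M:=2B(2\sqrt{f_0}+2G+\sqrt\epsilon)$. Then Algorithm~\ref{alg} satisfies
\[
\E[f(\bar\theta)]-f^*\le\frac{D^2}{2\alpha T}+\frac{\alpha M^2}{2}+\epsilon .
\]
\end{theorem}

\begin{corollary}\label{rate}
For $\delta>0$, the choices $\epsilon=\delta/2$, $T=\lceil4D^2M^2/\delta^2\rceil$ and $\alpha=D/(M\sqrt T)$ give $\E[f(\bar\theta)]\le f^*+\delta$.
\end{corollary}

No smoothness constant or condition number enters these bounds. The regularizers need not be convex, although step~\ref{solve} then requires an approximate global minimizer. We start with the identity behind part~(i). Its point is that scaling $\sigma$ and $\lambda$ down together has the same effect as adding a multiple of the upper-level loss to the lower-level objective.

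\begin{lemma}\label{identity}
Fix $v$ and an admissible $R$ with $R(x^*)<\infty$. For $u>0$, let $x_u$ be any minimizer of $\frac12\|x-x^*-u\bs\xi\|^2+u\bl R(x)$. Then
\[
\int_0^1\frac{\|x_u-x^*\|^2}{u^2}\,du=2\Big(h_v(x^*,R)-\min_xh_v(x,R)\Big).
\]
\end{lemma}
\begin{proof}
Let $Q(x):=\bl\big(R(x)-R(x^*)\big)-\bs\langle\xi,x-x^*\rangle$ and, for $\beta>0$,
\[
w(\beta):=\min_x\Big\{\frac\beta2\|x-x^*\|^2+Q(x)\Big\}.
\]
Expanding the square in the definition of $x_u$ and dividing by $u$ shows that $x_{1/\beta}$ attains this minimum. It also shows that $-w(1)=h_v(x^*,R)-\min_xh_v(x,R)$.

Put $e_\beta:=x_{1/\beta}-x^*$. The function $w$ is finite and concave, and
\[
w(\beta')\le w(\beta)+\tfrac12(\beta'-\beta)\|e_\beta\|^2\qquad\text{for all }\beta'>0.
\]
Hence $w$ is locally Lipschitz, and $w'(\beta)=\frac12\|e_\beta\|^2$ outside a countable set.

Since $Q(x^*)=0$, we have $w\le0$. The lower bound on $R$ then gives $\frac\beta2\|e_\beta\|^2\le a'(1+\|e_\beta\|)$ for some $a'$, so $e_\beta\to0$ as $\beta\to\infty$. Lower semicontinuity yields $\liminf w(\beta)\ge\liminf Q(x^*+e_\beta)\ge0$. Thus $w(\beta)\to0$ and
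\[
-w(1)=\frac12\int_1^\infty\|e_\beta\|^2\,d\beta .
\]
The substitution $\beta=1/u$ finishes the proof.\qed
\end{proof}

The next lemma controls the effect of an inexact solve.

\begin{lemma}\label{subgradient}
Under Assumption~\ref{ass}, we have $\E\|z_k\|^2\le M^2$, and
\[
f_{v^k}(\theta)\ge f_{v^k}(\theta^k)+\langle z_k,\theta-\theta^k\rangle-\epsilon\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}
\begin{proof}
The function $\theta\mapsto\frac{2}{n\bl^2}\big(h_{v^k}(x^*,R_\theta)-h_{v^k}(\tilde x,R_\theta)\big)$ is affine with gradient $z_k$. It lies below $f_{v^k}$ and, by step~\ref{solve}, is within $\epsilon$ of it at $\theta^k$. This proves the displayed inequality.

Set $t:=\|\tilde x-x^*\|/(\bl\sqrt n)$ and $\eta:=\bs\|\xi\|/(\bl\sqrt n)$, so that $\E\eta^2=f_0$. Step~\ref{solve} gives $h_{v^k}(\tilde x,R_{\theta^k})\le h_{v^k}(x^*,R_{\theta^k})+n\bl^2\epsilon/2$. Expanding this yields $t^2\le2(\eta+G)t+\epsilon$, and therefore $t\le2(\eta+G)+\sqrt\epsilon$. Since $\|z_k\|\le2Bt$, Minkowski's inequality gives the moment bound.\qed
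\end{proof}

For part~(ii), write $Z:=(\sigma,\lambda)$ and define, for $\psi\in C^1(\R^2)$,
\[
\Lambda(\psi):=\E\big[\psi(Z)+\langle Z,\nabla\psi(Z)\rangle\big].
\]
This functional will turn out to measure the curvature of $f$.

\begin{lemma}\label{nonradial}
If the sampling rule is not radial, then $\Lambda(\|\nabla\varphi\|^2)<0$ for some $\varphi\in C^\infty(\R^2)$.
\end{lemma}
\begin{proof}
Suppose that $\Lambda(\|\nabla\varphi\|^2)\ge0$ for all smooth $\varphi$. For smooth $\chi$, the functions $\varphi_1=\chi\cos(kx_1)/k$ and $\varphi_2=\chi\sin(kx_1)/k$ satisfy
\[
\|\nabla\varphi_1\|^2+\|\nabla\varphi_2\|^2=\chi^2+k^{-2}\|\nabla\chi\|^2.
\]
Letting $k\to\infty$ gives $\Lambda(\chi^2)\ge0$. Taking $\chi=\sqrt{\psi+t}$ and $t\downarrow0$ gives $\Lambda(\psi)\ge0$ for every smooth $\psi\ge0$. So $\Lambda$ is a nonnegative distribution with compact support, and $\Lambda(1)=1$. It follows that $\Lambda(\psi)=\E[\psi(V)]$ for some bounded random vector $V$ and all smooth $\psi$.

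Given a smooth $\chi$, let $\psi(x):=\int_0^1\chi(ux)\,du$. Then
\[
\psi(x)+\langle x,\nabla\psi(x)\rangle=\int_0^1\partial_u\big(u\chi(ux)\big)\,du=\chi(x).
\]
Hence $\E[\chi(Z)]=\Lambda(\psi)=\E[\chi(UV)]$, with $U$ uniform and independent of $V$. Thus $Z$ has the law of $UV$, and the rule is radial.\qed
\end{proof}

\begin{proposition}\label{gadget}
Let the sampling rule be non-radial. There are $c>0$ and a compactly supported, piecewise polynomial $\varphi\in C^3(\R^2)$ with rational data, such that $\lambda\sup\|\nabla^2\varphi\|\le\frac12$ almost surely and the following holds. For $t\in[-1,1]$, let $x(t)$ solve \eqref{lower} with $x^*=0$, $\xi=(1,0)$ and $R(x)=-x_2+t\varphi(x)$. Then $g(t):=\E[\|x(t)\|^2/\lambda^2]$ satisfies $g''\le-c$ on $[-1,1]$.
\end{proposition}
\begin{proof}
Take $\varphi$ from Lemma~\ref{nonradial}, and a box containing the support of $Z$ in its interior. Approximate $\varphi$ in $C^2$ on this box by a rational polynomial, and multiply by a $C^3$ spline cutoff that equals $1$ on the box. We retain $\Lambda(\|\nabla\varphi\|^2)<0$. Multiplying $\varphi$ by a small rational number gives the bound on the Hessian.

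The optimality condition is $x+t\lambda\nabla\varphi(x)=Z$. By the implicit function theorem, $x(t)$ is $C^2$. With $H=\nabla^2\varphi(x)$, its derivatives satisfy
\[
(I+t\lambda H)x'=-\lambda\nabla\varphi(x),\qquad
(I+t\lambda H)x''=-2\lambda Hx'-t\lambda\nabla^3\varphi(x)[x',x'].
\]
Thus $x$, $x'/\lambda$ and $x''/\lambda^2$ are bounded uniformly in $t$ and $Z$, and so is the second derivative of $\|x\|^2/\lambda^2$. The value and first derivative of $\|x\|^2/\lambda^2$ at $t=0$ are integrable, because $\E[\sigma^2/\lambda^2]<\infty$. Dominated convergence shows that $g$ is $C^2$.

At $t=0$ we have $x=Z$, $x'=-\lambda\nabla\varphi(Z)$ and $x''=\lambda^2\nabla\psi(Z)$, where $\psi=\|\nabla\varphi\|^2$. Therefore
\[
g''(0)=2\,\E\big[(\|x'\|^2+\langle x,x''\rangle)/\lambda^2\big]=2\Lambda(\psi)<0 .
\]
So $g''<0$ on $[-\tau,\tau]$ for some rational $\tau\in(0,1]$. Replace $\varphi$ by $\tau\varphi$.\qed
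\end{proof}

We can now prove the two theorems.

\begin{proof}[of Theorem~\ref{dichotomy}]
(i) Condition on $v$ in \eqref{upper} and use \eqref{radial}. By Lemma~\ref{identity}, the conditional expectation is $f_v(R)$. Moreover,
\[
f_v(R)=\frac{2}{n\bl^2}\,\sup_x\big\{h_v(x^*,R)-h_v(x,R)\big\}
\]
is a supremum of affine functions of $R$, so it is convex.

(ii) Nonconvexity follows from Proposition~\ref{gadget}. For hardness we reduce from positive 1-in-3 SAT, which is NP-complete \cite{Schaefer}. Given triples $\{i,j,k\}\subset\{1,\dots,d\}$, it asks whether some $\theta\in\{-1,1\}^d$ satisfies $1+\theta_i+\theta_j+\theta_k=0$ for every triple.

We build one image $x^*=0$ from separate blocks of pixels. Each variable $j$ receives two copies of the block in Proposition~\ref{gadget}, with $t=\theta_j$ and $t=-\theta_j$. Each triple receives one pixel $x$ with zero noise and regularizer $(1+\theta_i+\theta_j+\theta_k)x$. This instance has the stated properties. With $\Phi(t):=g(t)+g(-t)$, its objective is
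\[
nf(\theta)=\sum_{j=1}^d\Phi(\theta_j)+\sum_{\{i,j,k\}}(1+\theta_i+\theta_j+\theta_k)^2 .
\]
The function $\Phi(t)+ct^2$ is even and concave, so $\Phi(t)\ge\Phi(1)+c(1-t^2)$ on $[-1,1]$.

Let $\delta_0:=\min\{c,1\}/4$ and suppose that the formula is satisfiable. Then $nf^*=d\,\Phi(1)$. Any $\theta$ with $nf(\theta)\le nf^*+\delta_0$ has $1-|\theta_j|\le\frac14$ for all $j$, and $|1+\theta_i+\theta_j+\theta_k|\le\frac12$ for all triples. After rounding each coordinate to its sign, each of these sums is an even integer of modulus at most $\frac54$, hence zero. Rounding and checking therefore decides satisfiability.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{convergence} and Corollary~\ref{rate}]
We follow the standard argument for convex stochastic approximation \cite{NJLS}. For $\theta\in\Theta$, nonexpansiveness of the projection and Lemma~\ref{subgradient} give
\[
\|\theta^{k+1}-\theta\|^2\le\|\theta^k-\theta\|^2-2\alpha\big(f_{v^k}(\theta^k)-f_{v^k}(\theta)-\epsilon\big)+\alpha^2\|z_k\|^2 .
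\]
All terms are integrable, since $0\le f_v\le(\eta+G)^2$ with $\eta$ as in that lemma. The sample $v^k$ is independent of $\theta^k$, so Theorem~\ref{dichotomy}(i) gives $\E[f_{v^k}(\theta^k)]=\E[f(\theta^k)]$. Take expectations, sum over $k$ and divide by $2\alpha T$. By convexity, $f(\bar\theta)$ is at most the average of the $f(\theta^k)$, which proves the theorem. The corollary follows by substitution.\qed
\end{proof}

\begin{remark}
Suppose that every $R_\theta$ is convex. Strong convexity of $h_v$ shows that its minimizer is $\bl B\sqrt n$-Lipschitz in $\theta$. Hence $f_v$ has a $2B^2$-Lipschitz gradient in the interior of $\Theta$. The smoothness assumed in \cite{ISGD} thus holds even for total variation without smoothing. Strong convexity also shows that $f_v$ bounds the loss at the fixed level $(\bs,\bl)$ from above, as in \cite{GeipingMoeller}.
\end{remark}

\subsection{Quality of the Global Optimum}
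Under Gaussian noise, the posterior mean solves a problem of the form \eqref{lower}, but with a different regularizer at each noise level \cite{Gribonval}. The uniform rule obtains convexity by using $\sigma R$ at all levels. We now bound what this restriction can cost.

In this subsection the rule is uniform on $(0,s)$, the image $x^*$ has a law $\mu$ with finite second moment, and $\xi\sim\mathcal N(0,I)$ is independent of $x^*$. Let $\mu_s$ be the law of $y:=x^*+s\xi$, and let $W_2$ be the quadratic Wasserstein distance. The smallest loss achievable by any family of denoisers is
\[
f_{\rm Bayes}:=\frac1{ns}\int_0^s\frac{\mmse(\sigma)}{\sigma^2}\,d\sigma,\qquad
\mmse(\sigma):=\E\big\|x^*-\E[x^*\mid x^*+\sigma\xi]\big\|^2 .
\]

\begin{theorem}\label{bayes}
\textbf{Comparison with the Bayes risk:} With the infimum taken over all admissible $R$,
\[
f_{\rm Bayes}\ \le\ \inf_Rf(R)\ =\ 1-\frac{W_2^2(\mu,\mu_s)}{ns^2}\ \le\ 3f_{\rm Bayes}.
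\]
The infimum is unchanged if $R$ is required to be bounded and to make \eqref{lower} strongly convex for every $\sigma<s$. The constant $3$ cannot be replaced by any number below $2$.
\end{theorem}

The main step is a lower bound on $W_2$. Its proof is a form of chaining with mutual information \cite{Asadi}. The limit $s\to\infty$ is related to information-theoretic forms of the majorizing measure theorem \cite{Liu,Zadik}, which we do not use.

\begin{lemma}\label{chain}
Let $\beta>0$, and let $(P_a)_{a\ge\beta}$ be orthogonal projections on a Hilbert space with increasing ranges. Then, for all vectors $p$ and $q$,
\[
2\langle p,q\rangle\le\beta\|p\|^2+\int_\beta^\infty\Big(\|p-P_ap\|^2+\frac{\|P_aq\|^2}{a^2}\Big)\,da .
\]
\end{lemma}
\begin{proof}
Take $\beta=a_0<\dots<a_k=b$. The projections $Q_0=P_{a_0}$, $Q_i=P_{a_i}-P_{a_{i-1}}$ for $0<i<k$, and $Q_k=I-P_{a_{k-1}}$ are mutually orthogonal and sum to $I$. Young's inequality and summation by parts give
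\begin{align*}
2\langle p,q\rangle&\le\sum_{i=0}^k\big(a_i\|Q_ip\|^2+a_i^{-1}\|Q_iq\|^2\big)\\
&=\beta\|p\|^2+\frac{\|q\|^2}{b}+\sum_{i<k}(a_{i+1}-a_i)\|p-P_{a_i}p\|^2
+\sum_{i<k}\Big(\frac1{a_i}-\frac1{a_{i+1}}\Big)\|P_{a_i}q\|^2 .
\end{align*}
Both squared norms in the sums are monotone in $a_i$, so the sums converge to integrals over $[\beta,b]$ as the mesh tends to zero. Then let $b\to\infty$.\qed
\end{proof}

For $a>0$, put $m(a):=\mmse(1/a)$, and let $\mathcal I(a)$ be the mutual information between $x^*$ and $ax^*+\xi$. We use the I-MMSE formula \cite{GSV}, which holds for every prior with finite second moment:
\begin{equation}\label{immse}
\mathcal I(a)=\int_0^a b\,m(b)\,db .
\end{equation}

\begin{proposition}\label{transport}
With $\beta:=1/s$, we have $ns^2-W_2^2(\mu,\mu_s)\le3s\int_\beta^\infty m(a)\,da$.
\end{proposition}
\begin{proof}
Let $Y:=\beta x^*+\xi$ and $S:=\E\|x^*\|^2$. Then $sY\sim\mu_s$ and $\E\|Y\|^2=\beta^2S+n$. For any $X\sim\mu$ coupled with $Y$,
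\begin{equation}\label{expand}
ns^2-\E\|sY-X\|^2=s\big(2\,\E\langle X,Y\rangle-2\beta S\big).
\end{equation}
Let $(N_t)$ be a standard Brownian motion in $\R^n$, independent of $(X,Y)$, and set $V_a:=a^2X+N_{a^2}$. Let $P_a$ be conditional expectation given $(V_b)_{b\le a}$. The bridge $(V_b-b^2a^{-2}V_a)_{b\le a}$ is independent of $(X,Y,V_a)$. Therefore $P_aX=\E[X\mid V_a]$ and $P_aY=\E[Y\mid V_a]$. In particular, $\E\|X-P_aX\|^2=m(a)$.

We bound $P_aY$ using the differential entropy $\mathcal H$. We have $\mathcal H(Y)=\mathcal H(\xi)+\mathcal I(\beta)$. Since $Y\to X\to V_a$ is a Markov chain, the mutual information between $Y$ and $V_a$ is at most $\mathcal I(a)$. This gives the first inequality in
\[
\mathcal H(\xi)+\mathcal I(\beta)-\mathcal I(a)\le\mathcal H(Y\mid V_a)\le\mathcal H(\xi)+\tfrac12\big(\E\|Y-P_aY\|^2-n\big).
\]
The second is Gibbs' inequality with reference law $\mathcal N(P_aY,I)$. By orthogonality,
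\[
\E\|P_aY\|^2=\E\|Y\|^2-\E\|Y-P_aY\|^2\le\beta^2S+2\big(\mathcal I(a)-\mathcal I(\beta)\big).
\]
Now apply Lemma~\ref{chain} in $L^2$ with $p=X$ and $q=Y$:
\[
2\,\E\langle X,Y\rangle\le2\beta S+\int_\beta^\infty m(a)\,da+2\int_\beta^\infty\frac{\mathcal I(a)-\mathcal I(\beta)}{a^2}\,da .
\]
By \eqref{immse} and Tonelli's theorem, the last integral equals $\int_\beta^\infty m(a)\,da$. Insert this into \eqref{expand} and take the supremum over couplings.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{bayes}]
\emph{The optimal value.} Put $\Psi_R(y):=\min_x\{\frac12\|x-y\|^2+sR(x)\}$. For bounded continuous $R$, Theorem~\ref{dichotomy}(i) reads
\begin{equation}\label{semidual}
f(R)=1-\frac{2}{ns^2}\Big(\int\Psi_R\,d\mu_s-\int sR\,d\mu\Big).
\end{equation}
Kantorovich duality \cite[Theorem 5.10]{Villani} states that the supremum of the bracket over such $R$ is $\frac12W_2^2(\mu,\mu_s)$.

No admissible $R$ does better. Suppose that $f(R)<\infty$, and couple $X\sim\mu$ optimally with $y$. Then
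\[
\tfrac12ns^2f_v(R)\ge\tfrac12\|x^*-y\|^2-\tfrac12\|X-y\|^2+s\big(R(x^*)-R(X)\big).
\]
Hence $R(x^*)-R(X)$ has an integrable positive part. Its mean is zero when $R$ is clipped to $[-k,k]$. Monotone convergence of the positive and negative parts shows that its mean is also zero without clipping. Taking expectations gives $f(R)\ge1-W_2^2/(ns^2)$.

\emph{Strong convexity.} For bounded continuous $R$, define $\tilde R$ by
\[
s\tilde R(x):=\sup_y\big\{\Psi_R(y)-\tfrac12\|x-y\|^2\big\}.
\]
Then $\inf R\le\tilde R\le R$ and $\Psi_{\tilde R}\ge\Psi_R$. The function $\frac12\|x\|^2+s\tilde R(x)$ is a finite supremum of affine functions, so it is convex and continuous. Thus \eqref{lower} with regularizer $\tilde R$ is $(1-\sigma/s)$-strongly convex, and $f(\tilde R)\le f(R)$ by \eqref{semidual}.

\emph{The two inequalities.} With regularizer $\tilde R$, the reconstruction is a continuous function of the noisy image, so $f(\tilde R)\ge f_{\rm Bayes}$. The substitution $a=1/\sigma$ gives $f_{\rm Bayes}=\frac1{ns}\int_\beta^\infty m(a)\,da$, so the upper bound is Proposition~\ref{transport}.

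\emph{The constant.} Let $\mu$ be uniform on the standard basis of $\R^n$. Then $m\le1$ and $\mathcal I\le\log n$, so \eqref{immse} gives
\[
\Big(\int_0^\infty m(a)\,da\Big)^2=2\int_0^\infty m(a)\int_0^am(b)\,db\,da\le2\log n .
\]
Let $X$ be the basis vector at the largest coordinate of $\xi$. Then $X\sim\mu$ and $\E\langle X,Y\rangle\ge\E\max_i\xi_i$. By \eqref{expand},
\[
\frac{\inf_Rf(R)}{f_{\rm Bayes}}\ge\frac{2(\E\max_i\xi_i-\beta)}{\sqrt{2\log n}},
\]
and the right-hand side tends to $2$ as $n\to\infty$.\qed
\end{proof}

\begin{remark}
For Gaussian priors the ratio is at most $4/\pi$, about $1$ dB. Indeed, both quantities split along the eigenvectors of the covariance, and an eigenvalue $\tau^2>0$ has ratio $2\tan(\gamma/2)/\gamma$ with $\gamma=\arctan(s/\tau)$.
\end{remark}

\begin{remark}
Formula \eqref{semidual} involves only the marginal laws of the clean and noisy images. Supervised bilevel learning under the uniform rule therefore needs no pairing of the data. It coincides with a quadratic-cost analogue of adversarial regularizer training \cite{Lunz}.
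\end{remark}

\section{Applications}
\subsection{Field of Experts for Denoising}
We turn to the Field of Experts model \cite{FoE} used in \cite{ISGD}. For a rectangular grayscale image with $n$ pixels, let
\[
R_\theta(x)=\sum_{j=1}^d\theta_j\phi_j(x),\qquad
\phi_j(x)=\sum_W\Big(\sqrt{\langle c_j,x_W\rangle^2+\nu_j^2}-\nu_j\Big).
\]
Here $W$ runs over the $\rho\times\rho$ windows inside the image, the filters satisfy $\|c_j\|_1\le1$, and $\nu_j\ge0$. The nonsmooth case $\nu_j=0$ is allowed. We take $\Theta=\{\theta\ge0:\sum_j\theta_j\le G\}$ with $G\ge1$, a radial rule with $\lambda=\sigma$, and noise with $\E\xi_p^2\le1$ at every pixel $p$. Each $\phi_j$ is $1$-Lipschitz for the norm $\|\cdot\|_1$. Hence Assumption~\ref{ass} holds with $B=\sqrt d$ and $D=2G$, and $f_0\le1$.

\begin{corollary}\label{tiles}
Let $\delta\in(0,1]$. Applied to random tiles of the training images, Algorithm~\ref{alg} achieves $\E[f(\bar\theta)]\le f^*+\delta$, where $f$ is the loss on the full images. It uses $\mathcal O(dG^4\delta^{-2})$ tiles of side $\mathcal O(\rho G^2/\delta)$, and $\mathcal O(d^2\rho^4G^{10}\delta^{-5})$ arithmetic operations in total. These bounds do not depend on the number or size of the images, or on the $\nu_j$.
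\end{corollary}

\begin{corollary}\label{filters}
Regard $(\theta_j,c_j,\nu_j)_{j\le d}$ as the parameters, under the constraints above. Let $R$ be any such model, and let $R'$ be a model with $d'\le d$ experts and $f(R')\le f(R)$. There is a continuous path of parameters from $R$ to a representation of $R'$ along which
\[
f\le f(R)+2G(1+G)\,d'/d .
\]
\end{corollary}

Both follow from the results of Section~2 and one stability estimate.

\begin{lemma}\label{stability}
Let $R$ and $R'$ be $G$-Lipschitz for $\|\cdot\|_1$. Suppose that $\Delta:=R-R'$ satisfies $|\Delta(x)-\Delta(x')|\le\sum_p\gamma_p|x_p-x_p'|$ for all $x,x'$. Then
\[
|f(R)-f(R')|\le\frac{2(1+G)}n\sum_p\gamma_p .
\]
\end{lemma}
\begin{proof}
Let $y=x^*+\bs\xi$ and $K:=\{x:\|x-y\|_\infty\le\bs G\}$. For both regularizers the minimizers of $h_v$ lie in $K$, since otherwise moving one pixel towards $y$ would decrease $h_v$. On $K$ we have $|x_p-x_p^*|\le\bs(|\xi_p|+G)$. By \eqref{gap},
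\[
|f_v(R)-f_v(R')|\le\frac2{n\bs}\max_{x\in K}|\Delta(x^*)-\Delta(x)|\le\frac2n\sum_p\gamma_p(|\xi_p|+G).
\]
Take expectations and use Theorem~\ref{dichotomy}(i).\qed
\end{proof}

\begin{proof}[of Corollary~\ref{tiles}]
Let $\ell:=\lceil16\rho G(1+G)/\delta\rceil$. Cut each side of the image into pieces with lengths in $[\ell,2\ell)$, leaving a side shorter than $\ell$ uncut. At most $2\rho n/\ell$ windows meet more than one tile. Let $R_\theta^\circ$ be $R_\theta$ without these windows. Lemma~\ref{stability} applies with $\sum_p\gamma_p\le2\rho Gn/\ell$ and gives
\[
|f(R_\theta)-f(R_\theta^\circ)|\le4\rho G(1+G)/\ell\le\delta/4\qquad\text{for all }\theta\in\Theta.
\]
It therefore suffices to minimize $f(R_\theta^\circ)$ to accuracy $\delta/2$.

The lower-level problem for $R_\theta^\circ$ separates over the tiles. So $f(R_\theta^\circ)$ is the expected loss per pixel on a tile drawn with probability proportional to its area. Make this tile part of the sample $v$. The proofs of Lemma~\ref{subgradient} and Theorem~\ref{convergence} are unchanged, with $n$ replaced by the area $n'$ of the tile. Corollary~\ref{rate} then gives $\epsilon=\delta/4$ and $T=\mathcal O(dG^4\delta^{-2})$.

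For step~\ref{solve}, use the projected subgradient method on the box $K$ from Lemma~\ref{stability}. For a $1$-strongly convex function with subgradients bounded by $\Gamma$, its weighted average after $k$ iterations has error at most $2\Gamma^2/(k+1)$ \cite{LSB}. Here $\Gamma=2\bs G\sqrt{n'}$, so $k=\lceil16G^2/\epsilon\rceil$ suffices. Each iteration costs $\mathcal O(d\rho^2\ell^2)$ operations, counting square roots. Multiplying by $k$ and $T$ gives the total.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{filters}]
The construction follows ideas used for shallow networks \cite{Venturi}. First shrink the $d'$ smallest weights to zero. They sum to at most $Gd'/d$, so Lemma~\ref{stability} with $\gamma_p=Gd'/d$ gives the required bound along this stage. Next move the filters and smoothing parameters of these experts to those of $R'$, which leaves the regularizer unchanged. Finally interpolate the weights linearly to those of $R'$. By convexity, $f$ stays below the larger of its values at the two ends of this last stage.\qed
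\end{proof}

\subsection{Field of Experts for Deblurring}
Let $A$ be an invertible blur operator, and take the uniform rule. Replace the fidelity in \eqref{lower} by $\frac12\|Ax-Ax^*-\sigma\xi\|^2$, and the error in \eqref{upper} by $\|A(\hat x-x^*)\|^2$. In the variable $Ax$, this is \eqref{bilevel} with regularizer $R\circ A^{-1}$. The objective is therefore again convex in $R$, and Algorithm~\ref{alg} runs in the original variable without inverting $A$.

Suppose that $x^*\in[0,1]^n$, and let $R_0$ be the indicator function of this box. Then $0\le\phi_j\le n$ on the box, so $\|z_k\|\le2\sqrt d/s$ and $f_v\le\|\xi\|^2/n+2G/s$. The Lipschitz conditions were used only to obtain bounds of these two kinds. Theorem~\ref{convergence} thus holds with $M=2\sqrt d/s$, however ill-conditioned $A$ is. This statement concerns the error in measurement space. We make no convexity claim for $\|\hat x-x^*\|^2$ with a general $A$.

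\section{Conclusions and future work}
The sampling rule decides whether bilevel learning for denoising is tractable. Radial rules make the objective convex in the regularizer, and every other rule leads to an NP-hard problem. In the convex case, inexact stochastic gradients find globally optimal weights without Hessians or smoothing, and the best regularizer for the uniform rule is within a factor $3$ of the Bayes risk.

The minimizer across noise levels need not minimize the loss at a single level. We have run no experiments, and the practical size of this difference remains to be measured. For learned filters, Corollary~\ref{filters} describes the landscape but does not give a polynomial-time algorithm. Two further open questions are the best constant in Theorem~\ref{bayes}, which lies in $[2,3]$, and whether some other sampling of the data gives convexity for non-injective forward operators.

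\begin{thebibliography}{99}
\bibitem{AGS}
Ambrosio, L., Gigli, N., Savar\'e, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkh\"auser (2008)

\bibitem{Asadi}
Asadi, A.R., Abbe, E., Verd\'u, S.: Chaining mutual information and tightening generalization bounds. In: NeurIPS (2018)

\bibitem{Aswani}
Aswani, A., Shen, Z.J.M., Siddiq, A.: Inverse optimization with noisy data. Oper. Res. \textbf{66}(3) (2018)

\bibitem{Blondel}
Blondel, M., Martins, A.F.T., Niculae, V.: Learning with Fenchel--Young losses. J. Mach. Learn. Res. \textbf{21} (2020)

\bibitem{FoE}
Chen, Y., Ranftl, R., Pock, T.: Insights into analysis operator learning: From patch-based sparse models to higher order MRFs. IEEE Trans. Image Process. \textbf{23}(3) (2014)

\bibitem{GeipingMoeller}
Geiping, J., Moeller, M.: Parametric majorization for data-driven energy minimization methods. In: ICCV (2019)

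\bibitem{GhadimiWang}
Ghadimi, S., Wang, M.: Approximation methods for bilevel programming. arXiv:1802.02246 (2018)

\bibitem{WCRR}
Goujon, A., Neumayer, S., Unser, M.: Learning weakly convex regularizers for convergent image-reconstruction algorithms. SIAM J. Imaging Sci. \textbf{17}(1) (2024)

\bibitem{Gribonval}
Gribonval, R.: Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process. \textbf{59}(5) (2011)

\bibitem{GSV}
Guo, D., Shamai, S., Verd\'u, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory \textbf{51}(4) (2005)

\bibitem{comparative}
Hertrich, J., Wong, H.S., et al.: Learning regularization functionals for inverse problems: A comparative study. arXiv:2510.01755 (2025)

\bibitem{KunischPock}
Kunisch, K., Pock, T.: A bilevel optimization approach for parameter learning in variational models. SIAM J. Imaging Sci. \textbf{6}(2) (2013)

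\bibitem{LSB}
Lacoste-Julien, S., Schmidt, M., Bach, F.: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012)

\bibitem{LeCun}
LeCun, Y., Chopra, S., Hadsell, R., Ranzato, M., Huang, F.J.: A tutorial on energy-based learning. In: Predicting Structured Data. MIT Press (2006)

\bibitem{Liu}
Liu, J.: Simple and sharp generalization bounds via lifting. Preprint (2025)

\bibitem{Lunz}
Lunz, S., \"Oktem, O., Sch\"onlieb, C.B.: Adversarial regularizers in inverse problems. In: NeurIPS (2018)

\bibitem{Esfahani}
Mohajerin Esfahani, P., Shafieezadeh-Abadeh, S., Hanasusanto, G.A., Kuhn, D.: Data-driven inverse optimization with imperfect information. Math. Program. \textbf{167} (2018)

\bibitem{NJLS}
Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. \textbf{19}(4) (2009)

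\bibitem{OlshenSavage}
Olshen, R.A., Savage, L.J.: A generalized unimodality. J. Appl. Probab. \textbf{7} (1970)

\bibitem{OymakHassibi}
Oymak, S., Hassibi, B.: Sharp MSE bounds for proximal denoising. Found. Comput. Math. \textbf{16} (2016)

\bibitem{Pathak}
Pathak, R., Zhivotovskiy, N.: Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint (2026)

\bibitem{ISGD}
Salehi, M.S., Mukherjee, S., Roberts, L., Ehrhardt, M.J.: Bilevel learning with inexact stochastic gradients. arXiv:2412.12049 (2024)

\bibitem{ISGD2}
Salehi, M.S., Mukherjee, S., Roberts, L., Ehrhardt, M.J.: Bilevel learning via strategically inexact stochastic gradient descent. arXiv:2511.06774 (2025)

\bibitem{EqProp}
Scellier, B., Bengio, Y.: Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. Front. Comput. Neurosci. \textbf{11} (2017)

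\bibitem{Schaefer}
Schaefer, T.J.: The complexity of satisfiability problems. In: STOC (1978)

\bibitem{Venturi}
Venturi, L., Bandeira, A.S., Bruna, J.: Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res. \textbf{20} (2019)

\bibitem{Verdu}
Verd\'u, S.: Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory \textbf{56}(8) (2010)

\bibitem{Villani}
Villani, C.: Optimal Transport: Old and New. Springer (2009)

\bibitem{Zadik}
Zadik, I.: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint (2026)
\end{thebibliography}
\end{document}
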